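# Optimal scenario reduction exponents for stochastic preferences based on unit-free min-biaffine scalarizations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The size of the scenario set limits the use of multivariate stochastic dominance and risk constraints. We ask how accurately a distribution of $d$ bounded criteria, with $d$ fixed, can be replaced by $N$ scenarios when the expected shortfalls of all scalarizations must be preserved. To every min-biaffine scalarization family we attach an explicit exponent $\gamma$, which is read off from the kinks of its shortfall functions. Up to logarithmic factors, error $N^{-\gamma}$ is attainable for every distribution with a bounded density, and with high probability for scenario sets sampled from one. If the family is unit-free, meaning closed under rescaling of the criteria, then no larger exponent is possible. The density assumption is unnecessary when $\gamma\ge1$, and also for all rank-dependent scalarizations, a class that includes linear, Chebyshev and parameterized achievement functions. With weights ranging over the simplex, the sum of the $q$ worst weighted deviations has exponent $1+1/d$ for $q=1$, $1+1/(2d)$ for $q=2$, and $1/2+3/(2q)$ for $q\ge3$.

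**Keywords:** stochastic programming; multicriteria; stochastic dominance; conditional value-at-risk; scenario reduction; discrepancy; zonoids

---

## 1. Introduction

A standard way to benchmark a vector of random outcomes is to scalarize it and impose a univariate preference relation for every scalarization vector in a given set. The relation is usually second-order stochastic dominance (SSD), as in Dentcheva and Ruszczyński (2009) and Homem-de-Mello and Mehrotra (2009), or is based on conditional value-at-risk (CVaR), as in Noyan and Rudolf (2013). Noyan and Rudolf (2018) extended this approach from weighted sums to min-biaffine functions, which cover many scalarizations of deterministic multicriteria optimization. Their cut generation problems have binary variables for each scenario, and their experiments identify the number of scenarios as the computational bottleneck. This raises a basic question: how many scenarios does a scalarized preference relation need, and how does the answer depend on the scalarization?

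General-purpose methods give error rates that ignore the scalarization. Sampling (see, e.g., Hu et al., 2012) has error of order $N^{-1/2}$. Reduction in a transportation metric (Dupačová et al., 2003) guarantees order $N^{-1/d}$. Faster rates have been sought by adapting scenarios to the integrands (Henrion and Römisch, 2022), and quasi-Monte Carlo rules approach order $N^{-1}$ for two-stage programs under smoothness and geometric conditions (Heitsch et al., 2016).

For linear scalarizations the answer is known from convex geometry. The shortfalls then describe a lift zonoid (Koshevoy and Mosler, 1998), and scenario reduction amounts to approximating a zonoid by a zonotope. The optimal rate for that problem is $N^{-1/2-3/(2d)}$. The lower bound is due to Bourgain et al. (1989), and the upper bound to Bourgain and Lindenstrauss (1988), Matoušek (1996), and Siegel (2023), who removed the last logarithmic factors. These results concern functions with a single kink hyperplane. A nonlinear scalarization has several kinks, and their intersections can determine the rate.

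We find the optimal exponent over distributions with bounded densities for every min-biaffine family that is closed under changes of units. It is

$$\gamma=\min_L\left\{\frac12+\frac{k(L)+2}{2\,r(L)}\right\}. \tag{1}$$

Here $L$ ranges over the affine subspaces along which kinks meet in an essential way, $k(L)$ is the codimension of $L$, and $d-r(L)$ is the number of independent rescalings of the criteria that leave $L$ in place. The zonoid exponent is the case $k=1$, $r=d$.

For rank-dependent scalarizations the same exponent holds for arbitrary distributions, and three consequences stand out. Firstly, Chebyshev scalarization needs only about $\varepsilon^{-d/(d+1)}$ scenarios for accuracy $\varepsilon$, compared with $\varepsilon^{-2d/(d+3)}$ for weighted sums. Secondly, a weighted augmentation term removes this asymptotic advantage, however small its coefficient. Thirdly, for the achievement functions of Nikulin et al. (2012) the exponent stops depending on $d$ once three or more criteria are summed.

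All our bounds are up to logarithmic factors, with constants that depend on $d$ and on the family. We do not settle whether the density assumption can always be dropped when $\gamma<1$.

Section 2 defines the approximation error and records two tools. Section 3 introduces the exponent and states the main results. Section 4 decomposes shortfall functions along their kinks, Section 5 derives the upper bounds from this decomposition, and Section 6 proves the lower bound. Section 7 concludes.

## 2. Preliminaries

Larger outcomes are preferred. We place the reference point of the scalarization at the origin and assume that outcomes lie in $\Xi=[-1,1]^d$. The coordinatewise product is denoted by $t\circ x$, and $\exp$ and $\log$ act on vectors coordinatewise. We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max(a,0)$.

Throughout, $C$ is a compact set of scalarization vectors, of any finite dimension, and
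$$\varphi(c,x)=\min_{i\in[T]}A_i(c,x)$$
is *min-biaffine*: each $A_i$ is affine in $c$ and affine in $x\in\mathbb R^d$. We assume that $\varphi(c,\cdot)$ is nonconstant for some $c\in C$.

The letter $K$ denotes positive constants that may change from line to line. These constants, and those in $O(\cdot)$, may depend on $d$, $\varphi$ and $C$. We write $a\lesssim b$ for $a\le K(\log N)^K b$, where $N\ge2$ is the size parameter of the statement at hand.

### 2.1 The approximation error

The *shortfall functions* are $f_{c,\eta}(x)=[\eta-\varphi(c,x)]_+$ for $c\in C$ and $\eta\in\mathbb R$. A random vector $X$ dominates $Y$ in the scalarized SSD relation if $\mathbb E f_{c,\eta}(X)\le\mathbb E f_{c,\eta}(Y)$ for all $c$ and $\eta$. For distributions $\mu,\nu$ on $\Xi$ we therefore set
$$D(\mu,\nu)=\sup_{c\in C,\ \eta\in\mathbb R}\left|\int f_{c,\eta}\,d(\mu-\nu)\right|.$$

For a bounded random variable $V$, the convex functions $\eta\mapsto\mathbb E[\eta-V]_+$ and $\alpha\mapsto\alpha\,\mathrm{CVaR}_\alpha(V)$ are conjugate (Ogryczak and Ruszczyński, 2002). Conjugation preserves uniform distances, so for $X\sim\mu$ and $X'\sim\nu$ we have
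$$D(\mu,\nu)=\sup_{c\in C,\ \alpha\in(0,1]}\alpha\left|\mathrm{CVaR}_\alpha(\varphi(c,X))-\mathrm{CVaR}_\alpha(\varphi(c,X'))\right|. \tag{2}$$
In particular, a coherent risk measure whose Kusuoka representation uses only levels $\alpha\ge\alpha_0$ changes by at most $D(\mu,\nu)/\alpha_0$.

**Definition 2.1** *The generation error $e_N(\mu)$ is the infimum of $D(\mu,\nu)$ over distributions $\nu$ on $\Xi$ with at most $N$ atoms. The reduction error $e_N^*(\mu)\ge e_N(\mu)$ is the same infimum with the atoms restricted to the support of $\mu$.*

In the definition of $D$ it suffices to let $\eta$ vary between the minimum and the maximum of $\varphi$ on $C\times\Xi$. We denote the resulting family of shortfall functions by $\mathcal F$. Its members are maxima of $T+1$ affine functions with uniformly bounded coefficients. Hence $\mathcal F$ is uniformly Lipschitz and has a $\delta$-net of size $K\delta^{-K}$ in the uniform norm on $\Xi$.

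### 2.2 Combinatorial tools

The first tool is Theorem 4 of Lovett and Meka (2015), with its tolerance sent to zero by compactness.

**Theorem 2.1** *Let $v_1,\dots,v_m\in\mathbb R^n$ and $\lambda_1,\dots,\lambda_m\ge0$ satisfy $\sum_j\exp(-\lambda_j^2/16)\le n/16$. Then some $s\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|s\cdot v_j|\le\lambda_j\|v_j\|_2$ for all $j$.*

The *cells* of a nonzero polynomial are the connected components of the set where it does not vanish.

**Theorem 2.2** *(i) (Guth and Katz, 2015) For any $n$ points in $\mathbb R^q$ and any $\Delta\ge1$, there is a nonzero polynomial of degree $O_q(\Delta)$ each of whose cells contains at most $n/\Delta^q$ of the points.*

*(ii) (Warren, 1968) A nonzero polynomial of degree at most $\Delta$ on $\mathbb R^q$ has $O_q(\Delta^q)$ cells.*

## 3. The Scenario Exponent

### 3.1 Essential flats

For an affine subspace $L\subset\mathbb R^d$ with direction space $\vec L$, let
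$$k(L)=d-\dim L,\qquad S(L)=\{t\in\mathbb R^d:\ t\circ x\in\vec L\ \text{ for all }x\in L\},\qquad r(L)=d-\dim S(L).$$

If $t\in S(L)$, then taking differences shows that $t\circ\vec L\subset\vec L$. Hence $S(L)$ is a subalgebra of $(\mathbb R^d,\circ)$. Every subalgebra is spanned by the indicator vectors of disjoint subsets of $[d]$, so there are only finitely many possibilities for $S(L)$. The subsets are groups of criteria that can be rescaled without moving $L$; in particular, $e^t\circ L=L$ for $t\in S(L)$. If $L$ is not contained in a coordinate hyperplane $\{x_j=0\}$, it has a point with no zero coordinate, and therefore $r(L)\ge k(L)$.

Let $f$ be a maximum of finitely many affine functions, and consider the hyperplanes on which two of them agree. The nonempty intersections of these hyperplanes, together with $\mathbb R^d$, are the *flats* of $f$. A *step function* on a flat is a function that is constant on each component of what remains after the smaller flats are removed.

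Suppose that $L'$ is a flat of codimension one in the flat $L$, with unit normal $n\in\vec L$. The *jump* of a step function $J$ on $L$ across $L'$ is the step function on $L'$ given by
$$[J]_{L'}(x)=\lim_{\epsilon\downarrow0}\big(J(x+\epsilon n)-J(x-\epsilon n)\big).$$
A *flag* $\mathbf L$ is a chain of flats $L_1\supset\dots\supset L_k$ with $k\ge1$ and $k(L_i)=i$. It has orthonormal successive normals $n_1,\dots,n_k$, and its *iterated jump* is
$$J_{\mathbf L}=\big[\cdots[[\partial_{n_1}f]_{L_1}]_{L_2}\cdots\big]_{L_k}.$$

**Definition 3.1** *A flat $L$ of $f$ is essential if it is not contained in a coordinate hyperplane and some flag ending in $L$ has $J_{\mathbf L}\not\equiv0$. The scenario exponent $\gamma=\gamma(\varphi,C)$ is the minimum in (1) over all essential flats of all $f_{c,\eta}$ with $c\in C$ and $\eta\in\mathbb R$.*

For example, the point $(1,1)$ is essential for $\max(1,x_1,x_2)$. It is not essential for $|x_1-1|+|x_2-1|$, where two kinks cross without interacting.

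Since $f$ is continuous, its gradient jumps across $L_1$ in the direction $n_1$. Thus the iterated jump of $\nabla f$ is $J_{\mathbf L}n_1$. It follows that invertible diagonal maps preserve essentiality. They also preserve $k(L)$ and $S(L)$.

**Lemma 3.1** *(i) If $f$ is affine on the cells of a finite polyhedral subdivision of $\mathbb R^d$, then every essential flat is the affine hull of a face of the subdivision.*

*(ii) Suppose that at a point $x$ with no zero coordinate the distinct maximal pieces of $f$ are $a_0,\dots,a_k$, where $k\ge1$, and that their gradients are affinely independent. Then $\{a_0=\dots=a_k\}$ is essential.*

**Proof.** (i) Let $J_{\mathbf L}\ne0$ on an open subset of $L$. This subset contains a point $x$ such that a neighborhood of $x$ in $L$ lies in the relative interior of a single face $F$. Near $x$, the gradient of $f$ is invariant under translations parallel to $F$.

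Suppose that a direction parallel to $F$ is not parallel to $L$, and let $L_i$ be the first flat of the flag to which it is not parallel. The step function whose jump is taken across $L_i$ is invariant in this direction near $x$, so that jump vanishes there. This contradicts $J_{\mathbf L}\ne0$. Hence $L$ is the affine hull of $F$.

(ii) Take $L_i=\{a_0=\dots=a_i\}$. By induction on $i$, the iterated jump on $L_i$ is, near $x$, a nonzero multiple of the indicator of $\{a_0>a_j\text{ for all }j>i\}$. □

By part (ii) and our nonconstancy assumption, some shortfall function has an essential hyperplane. Consequently
$$\tfrac12+\tfrac3{2d}\le\gamma\le2 .$$

### 3.2 Main results

**Definition 3.2** *The family $(\varphi,C)$ is unit-free if for every $c\in C$ and $t\in(0,\infty)^d$ there are $c'\in C$, $a>0$ and $b\in\mathbb R$ with*
$$\varphi(c,t\circ x)=a\,\varphi(c',x)+b\quad\text{for all }x,$$
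*where, for fixed $c$, the factor $a$ can be chosen bounded as $t$ ranges over any compact subset of $(0,\infty)^d$.*

For such a family, the induced preference relations do not depend on the units in which the criteria are measured.

**Theorem 3.1** *Let $\gamma=\gamma(\varphi,C)$.*

*(i) If $\mu$ has a bounded density, then $e_N^*(\mu)\lesssim N^{-\gamma}$. Moreover, for any $n\ge N$, the empirical distribution $\mu_n$ of $n$ independent samples from $\mu$ satisfies $e_N^*(\mu_n)\lesssim N^{-\gamma}$ with probability at least $1-1/N$. The constants depend on the density bound but not on $n$.*

*(ii) If $\gamma\ge1$, then $e_N^*(\mu)\lesssim N^{-\gamma}$ uniformly over all distributions $\mu$ on $\Xi$.*

*(iii) If $(\varphi,C)$ is unit-free, then there is a distribution $\mu$ on $\Xi$ with a continuous density such that*
$$e_N(\mu)\ge K^{-1}N^{-\gamma}(\log N)^{-9/2}\quad\text{for all }N\ge2 .$$

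The upper bounds only select and reweight existing scenarios. The lower bound also applies when new scenarios may be placed anywhere in $\Xi$.

We call a scalarization *rank-dependent* if $C$ is the unit simplex in $\mathbb R^d$ and $\varphi(c,x)=\psi(c\circ x)$, where $\psi(w)$ is concave and is linear on each cone on which the order of $0,w_1,\dots,w_d$ is fixed. Its *order* $q$ is the largest number of nonzero coefficients in a linear piece of $\psi$. These families are unit-free because $\psi$ is positively homogeneous. They include concave ordered weighted averages, concave Choquet integrals, and all the functions in Table 1.

**Theorem 3.2** *(i) For every min-biaffine family, $e_N^*(\mu)\lesssim N^{-1/2-3/(2d)}$ uniformly over all distributions on $\Xi$.*

*(ii) For every rank-dependent scalarization, $e_N^*(\mu)\lesssim N^{-\gamma}$ uniformly over all distributions on $\Xi$.*

Thus no min-biaffine family has a worse exponent than the family of all weighted sums.

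### 3.3 Computing the exponent

| Scalarization | $\psi(w)$ | $\gamma$ |
|---|---|---|
| Linear | $\sum_jw_j$ | $\frac12+\frac3{2d}$ |
| Weighted worst-case, Chebyshev | $\min_jw_j$ | $1+\frac1d$ |
| Augmented achievement, $\delta>0$ | $\min_j\min(w_j,0)+\delta\sum_jw_j$ | $\frac12+\frac3{2d}$ |
| Parameterized achievement, $q=1$ | $\min_{\lvert I\rvert=q}\sum_{j\in I}\min(w_j,0)$ | $1+\frac1d$ |
| Parameterized achievement, $q=2$ | as above | $1+\frac1{2d}$ |
| Parameterized achievement, $3\le q\le d$ | as above | $\frac12+\frac3{2q}$ |

Table 1: Scenario exponents. Up to logarithmic factors, accuracy $\varepsilon$ takes $\varepsilon^{-1/\gamma}$ scenarios in the worst case over all distributions.

**Proposition 3.1** *A rank-dependent scalarization of order $q$ has $\gamma>1$ if $q\le2$, and $\gamma=\frac12+\frac3{2q}$ if $q\ge3$. The values in Table 1 hold.*

**Proof.** Zero weights only replace $\psi$ by a function of the same type and of no larger order. After a diagonal change of variables we may therefore consider $f=[\eta-\psi]_+$.

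This function is affine on the ordering cones cut by $\{\psi=\eta\}$. By Lemma 3.1(i), an essential flat $L$ is obtained by equating the coordinates within each block of a partition of $[d]$, and possibly adding one equation $a\cdot w=\eta$ with at most $q$ nonzero coefficients. Let there be $p$ blocks. Without the extra equation, $k=d-p$ and every block can be rescaled. With it, $k=d-p+1$ and at least $p-q$ blocks can be rescaled. In both cases $r\le k+q-1$.

The expression in (1) is therefore at least $\frac12+\frac3{2q}$ if $r\le q$, and at least $1+\frac{3-q}{2r}$ if $q\le r\le d$. The last quantity is monotone in $r$, so
$$\gamma\ge\min\left\{\frac12+\frac3{2q},\ 1+\frac{3-q}{2d}\right\}.$$

The matching flats come from Lemma 3.1(ii). For a suitable $\eta\ne0$, a piece with $q$ nonzero coefficients gives an essential hyperplane with $r=q$. This settles the cases $q\ge3$ and $q=d$.

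For the two entries with exponent $1+1/d$, the point $(\eta,\dots,\eta)$ with $\eta<0$ is essential and has $k=r=d$. For the entry with $q=2$, take a point with $w_1<w_2=\dots=w_d<0$ and set $\eta=w_1+w_2$. The maximal pieces there are $0$ and $\eta-w_1-w_j$ for $j\ge2$. They meet in a line $L$ with $S(L)=\{0\}$, so $k=d-1$ and $r=d$. □

**Example 3.1** Let $d\ge2$ and $\varphi((c,b),x)=\min_j(c_jx_j+b_j)$, with $c\in[0,1]^d$ and $b\in[-1,1]^d$. This is Chebyshev scalarization with a variable reference point, and it is unit-free. Up to signs, its shortfall functions are the tests of the dividing-the-pie order of Whitmeyer and Zhao (2026).

An essential flat either fixes some coordinates, so that $r=k$, or equates $k+1$ of the terms, so that $r\le k+1$. When all $c_j=1$ and $b$ is not constant, equating all $d$ terms gives an essential line with $r=d$. Hence $\gamma=1+1/(2d)$.

### 3.4 Optimization models

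In a cut generation step for an SSD constraint, one maximizes the violation $\mathbb Ef_{c,\eta}(X)-\mathbb Ef_{c,\eta}(Y)$ over $(c,\eta)$. Whenever the bound $e_N^*\lesssim N^{-\gamma}$ applies to $X$ and $Y$, each can be replaced by $\varepsilon^{-1/\gamma}$ of its scenarios, up to logarithmic factors, with error at most $\varepsilon$. A maximizer of the reduced problem is then within $4\varepsilon$ of the largest true violation. By (2), the same scenarios serve for $\mathrm{CVaR}_\alpha$ constraints, with $4\varepsilon/\alpha$ in place of $4\varepsilon$.

In general the reduced set depends on the current decision. It need not do so if the outcomes have the form $G_j(z)=a_j(z)X_j+b_j(z)$, with $a(z)\in[0,1]^d$, $b(z)\in[-1,1]^d$ and $X$ taking values in $\Xi$. For Chebyshev scalarization, Example 3.1 and Theorem 3.1(ii) then give a single set of about $\varepsilon^{-2d/(2d+1)}$ scenarios that is valid for all decisions $z$, whatever the distribution of $X$.

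## 4. A Decomposition of Shortfall Functions

For $M\ge2$ let $\Xi_M=\{x\in\Xi:\ |x_j|\ge1/M\text{ for all }j\}$. The following result is the main step toward Theorem 3.1.

**Proposition 4.1** *There is a collection $\mathcal E$ of at most $K(\log M)^K$ nonempty finite systems of complex functions on $\Xi_M$ with the following properties.*

*(a) All the functions have modulus at most one. For each $E\in\mathcal E$ and $\beta\in\mathbb C^E$ we have $\|\sum_{e\in E}\beta_ee\|_{L^2(\Xi_M)}\le K\|\beta\|_2$.*

*(b) Every $f\in\mathcal F$ can be written, uniformly on $\Xi_M$, as*
$$f=\sum_{E\in\mathcal E}\sum_{e\in E}\beta^E_e\,e+O(1/M),\qquad\|\beta^E\|_2\le K|E|^{1/2-\gamma}.$$

### 4.1 An expansion along flags

We first write a piecewise affine function as a superposition of Gaussian bumps concentrated along its flags. The repeated descent to lower-dimensional flats resembles the use of Stokes' formula for Fourier transforms of polytopes (Diaz et al., 2016).

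Let $g$ be the standard normal density. Let $P_\sigma$ denote Gaussian smoothing with standard deviation $\sigma$, either on $\mathbb R^d$ or within a flat. For a flag $\mathbf L$ of length $k$, put $\ell_i(w)=n_i\cdot(w-\bar w)$ with any $\bar w\in L_k$, so that $L_i=\{\ell_1=\dots=\ell_i=0\}$. Let $\pi_L$ be the orthogonal projection onto $L$.

**Lemma 4.1** *If $H$ is a maximum of finitely many affine functions, then*
$$H(w)=P_1H(w)+\sum_{\mathbf L}(-1)^k\,(P_1J_{\mathbf L})(\pi_{L_k}w)\int\limits_{0<\sigma_1<\dots<\sigma_k<1}\sigma_1\,g\Big(\frac{\ell_1(w)}{\sigma_1}\Big)\prod_{i=2}^kg'\Big(\frac{\ell_i(w)}{\sigma_i}\Big)\prod_{i=1}^k\frac{d\sigma_i}{\sigma_i}, \tag{3}$$
*where the sum is over all flags of $H$.*

**Proof.** The derivative of $P_\sigma$ with respect to $\sigma$ is $\sigma$ times the Laplacian of $P_\sigma$. The distributional Laplacian of $H$ is the sum, over the hyperplanes $L_1$, of $J_{(L_1)}$ times surface measure. Integrating in $\sigma$ gives
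$$H(w)=P_1H(w)-\sum_{L_1}\int_0^1g(\ell_1(w)/\sigma_1)\,(P_{\sigma_1}J_{(L_1)})(\pi_{L_1}w)\,d\sigma_1 .$$

Now let $J$ be a step function on a flat $L$. Its gradient is the sum, over flats $L'$ of codimension one in $L$, of $[J]_{L'}$ times the unit normal times surface measure. With $\ell'$ denoting signed distance to $L'$ within $L$, the same argument gives, for $w\in L$,
$$P_\sigma J(w)=P_1J(w)-\sum_{L'}\int_\sigma^1g'(\ell'(w)/\sigma')\,(P_{\sigma'}[J]_{L'})(\pi_{L'}w)\,\frac{d\sigma'}{\sigma'} .$$
Substitute this identity repeatedly into the first one. The process ends after at most $d$ steps and yields (3). □

### 4.2 Proof of Proposition 4.1

**Step 1: Localization.** Partition $\Xi_M$ into $O((\log M)^d)$ sets $Q$, each contained in a box $b\circ[\frac12,1]^d$ with $0<|b_j|\le1$. Fix $Q$ and $f\in\mathcal F$, and let $H(w)=f(b\circ w)$. The coefficients of $H$, the number of its flags, and its iterated jumps are uniformly bounded.

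Only flags with $J_{\mathbf L}\not\equiv0$ contribute to (3). Every initial segment of such a flag also has a nonzero iterated jump. Hence each of its flats either lies in a coordinate hyperplane or satisfies
$$\tfrac12\big(k(L_i)+2\big)\ge\big(\gamma-\tfrac12\big)\,r(L_i). \tag{4}$$

Let $\bar\jmath=\lceil2\log_2M\rceil$. Discarding the range $\sigma_1\le2^{-\bar\jmath}$ in (3) costs $O(\bar\jmath^{\,d}2^{-\bar\jmath})=O(1/M)$. Split the remaining range into blocks
$$\sigma_i\in(2^{-j_i-1},2^{-j_i}],\qquad \bar\jmath>j_1\ge\dots\ge j_k\ge0 .$$
Substitute $w=e^v$, and multiply by a fixed smooth cutoff that equals one on $[-\log2,0]^d$ and is supported in $(-1,1)^d$. The contribution of one flag and one block then has the form
$$u(v)=2^{-j_1}U(z(v),v),\qquad z_i(v)=2^{j_i}\ell_i(e^v). \tag{5}$$
Here $U(z,v)$ is smooth, is supported in $v\in(-1,1)^d$, and decays together with all its derivatives faster than any power of $|z|$. All these bounds are uniform, and we call such functions *admissible*. The term $P_1H$ also has the form (5), with $k=0$ and $j_1=0$.

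For each level $j=1,\dots,j_1$ define the flat
$$L(j)=\{w:\ \ell_i(w)=0\text{ for all }i\text{ with }j_i\ge j\}.$$
These flats belong to the flag and increase with $j$. Put $N_u=2^{\sum_jr(L(j))}$.

**Step 2: The size of a piece.** We claim that for any admissible $U$, the function (5) satisfies
$$\|u\|_{L^2}\le KN_u^{1/2-\gamma}. \tag{6}$$

The $\ell_i$ are orthonormal coordinates, and the Jacobian of $v\mapsto e^v$ is bounded above and below on the support. Since $\sum_ij_i=\sum_jk(L(j))$, we obtain
$$\|u\|_{L^2}\le K\,2^{-j_1-\frac12\sum_ij_i}=K\,2^{-\frac12\sum_j(k(L(j))+2)} .$$
If no $L(j)$ lies in a coordinate hyperplane, (6) follows from (4).

Otherwise, let $j^*$ be the largest level at which $L(j)$ does so. On the support, $e^v$ has distance at least $1/e$ from $L(j^*)$, so $|z(v)|\ge2^{j^*}/e$. The decay of $U$ then supplies an additional factor $K2^{-2dj^*}$. This factor covers the levels $j\le j^*$, because $(\gamma-\frac12)r\le2d$. Inequality (4) covers the other levels, and (6) follows.

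**Step 3: The frequencies of a piece.** We show that $u$ is concentrated on about $N_u$ frequencies. The spaces $S(L(j))$ need not be nested, so we use intersections over windows of consecutive levels. For $0\le m<j\le j_1$ let
$$V_{j,m}=\bigcap_{j'=j-m}^{j}S(L(j'))^\perp,\qquad W_m=\sum_{j=m+1}^{j_1}V_{j,m},\qquad d_m=\sum_{j=m+1}^{j_1}\dim V_{j,m}.$$
The spaces $W_m$ decrease, and $W_m=\{0\}$ for $m\ge j_1$.

Since $V_{j-1,m}\cap V_{j,m}=V_{j,m+1}$, adding the summands of $W_m$ one at a time shows that $\dim W_m\le d_m-d_{m+1}$. These inequalities telescope to
$$\sum_{m\ge0}\dim W_m\le d_0=\log_2N_u . \tag{7}$$

Let $t$ be a unit vector orthogonal to $W_m$, and write $\partial_t$ for the derivative in $v$ in the direction $t$. Then
$$\partial_tz_i=2^{j_i}\,n_i\cdot(t\circ w),\qquad w=e^v.$$
If $j_i\le m$, this is $2^m$ times a linear form in $w$ with bounded coefficients.

If $j_i>m$, then $t\perp V_{j_i,m}$. Thus $t$ is a sum of vectors $t'\in S(L(j))$ with $j_i-m\le j\le j_i$. Only finitely many subspaces can occur as $S(L)$, so the number and the norms of these summands can be taken bounded. For each of them, $w\mapsto n_i\cdot(t'\circ w)$ vanishes on $L(j)$, because $n_i$ is normal to $L(j)$. This function is therefore a combination, with bounded coefficients, of those $\ell_{i'}$ with $j_{i'}\ge j$. As $2^{j_i-j_{i'}}\le2^m$, we conclude that $\partial_tz_i$ is $2^m$ times a linear form in $z$ with bounded coefficients.

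In both cases the chain rule shows that $2^{-m}\partial_tu$ again has the form (5) with an admissible function. Iterating and applying (6), we get for every fixed $p$
$$\|\partial_t^pu\|_{L^2}\le K\,2^{mp}N_u^{1/2-\gamma}. \tag{8}$$

Choose an orthonormal basis $t_1,\dots,t_d$ adapted to the chain $W_0^\perp\subset W_1^\perp\subset\cdots$. Let $m_l$ be the least $m$ with $t_l\perp W_m$. By (7),
$$\sum_lm_l=\sum_m\dim W_m\le\log_2N_u .$$
Expand $u$ in a Fourier series on $[-\pi,\pi]^d$, and split the frequencies into the shells
$$Z_h=\Big\{\xi\in\mathbb Z^d:\ 2^h\le1+\max_l2^{-m_l}|t_l\cdot\xi|<2^{h+1}\Big\},\qquad h\ge0 .$$
Counting lattice points in a box gives $|Z_h|\le K2^{hd}N_u$. Parseval's identity and (8), with $p=2d+1$, give for each nonempty shell
$$\|\hat u\|_{\ell^2(Z_h)}\le K2^{-hp}N_u^{1/2-\gamma}\le K|Z_h|^{1/2-\gamma}. \tag{9}$$

**Step 4: The systems.** We have $N_u\le2^{d\bar\jmath}$. By the Cauchy–Schwarz inequality and the first bound in (9), the shells with $h>\bar\jmath$ contribute $O(2^{-\bar\jmath})$ to $u$ in the uniform norm. There are $O(\bar\jmath^{\,d})$ pieces for each $Q$, so discarding these shells costs $O(1/M)$.

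To each remaining nonempty shell associate the system
$$E=\big\{x\mapsto\mathbf 1_Q(x)\exp(\mathrm i\,\xi\cdot\log(x/b)):\ \xi\in Z_h\big\}.$$
It depends only on $Q$, $h$, $(j_1,\dots,j_k)$ and $(S(L_1),\dots,S(L_k))$. There are at most $K(\log M)^K$ such data, and the list of possibilities does not depend on $f$. Property (a) follows from Parseval's identity. Property (b) follows from (9), after adding the boundedly many pieces that share the same data. □

## 5. Upper Bounds

### 5.1 Removing scenarios

We remove a constant fraction of the scenarios at a time by partial coloring. This scheme follows Matoušek (1996) and, for unequal probabilities, Siegel (2023).

**Lemma 5.1** *Let $\nu$ have $n\ge128$ atoms $x_i$ with probabilities $p_i$, and let $I=\{i:p_i\le2/n\}$, so that $|I|\ge n/2$. Let $V$ be a space of real functions of dimension at most $n/128$, and let $\mathcal R$ be a nonempty finite set of real functions. Then there is a distribution $\nu'$ on at most $7n/8$ of the atoms, differing from $\nu$ only on $I$, such that $\int v\,d(\nu'-\nu)=0$ for all $v\in V$ and*
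$$\Big|\int R\,d(\nu'-\nu)\Big|\le4\sqrt{\log(2|\mathcal R|)}\,\Big(\sum_{i\in I}p_i^2R(x_i)^2\Big)^{1/2}\quad\text{for all }R\in\mathcal R .$$

**Proof.** Apply Theorem 2.1 in $\mathbb R^I$. Use threshold zero for the vectors $(p_iv(x_i))_i$, where $v$ runs through a basis of $V$ and the constant $1$. Use threshold $4\sqrt{\log(2|\mathcal R|)}$ for the vectors $(p_iR(x_i))_i$. The hypothesis holds because $n/128+3/2\le|I|/16$.

After replacing $s$ by $-s$ if necessary, at least $n/8$ of its coordinates equal $-1$. Set $p_i'=p_i(1+s_i)$ for $i\in I$. □

We say that a uniformly bounded family $\mathcal G$ of functions on $\Xi$ has *property* $\mathrm W(\theta)$ if the following holds. For every finite $Z\subset\Xi$ and every $m\ge2$ there is a space $V$ of functions on $Z$, with $\dim V\le m$, such that
$$\min_{v\in V}\sum_{x\in Z}(f(x)-v(x))^2\lesssim|Z|\,m^{-\theta}\quad\text{for all }f\in\mathcal G .$$
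The logarithms refer to $m$, and the constants do not depend on $Z$. It suffices to achieve $\dim V\lesssim m$, since logarithmic factors can be moved from the dimension to the error. The property is preserved by sums of a bounded number of families.

**Lemma 5.2** *If $\mathcal F$ has property $\mathrm W(2\gamma'-1)$, where $\frac12<\gamma'\le2$, then $e_N^*(\mu)\lesssim N^{-\gamma'}$ uniformly in $\mu$.*

**Proof.** We may assume that $N$ is large. Since $\mathcal F$ is uniformly Lipschitz, we may also assume that $\mu$ has finite support.

Consider a current distribution with $n>N$ atoms. Apply the property to the atoms indexed by $I$, with $m=\lfloor n/128\rfloor$. Let $\mathcal R$ consist of the residuals $f-v$ for $f$ in an $n^{-2}$-net of $\mathcal F$. Lemma 5.1 removes at least $n/8$ atoms at a cost in $D$ that is
$$\lesssim n^{-1}\big(n\cdot n^{1-2\gamma'}\big)^{1/2}+n^{-2}\lesssim n^{-\gamma'},$$
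with logarithms referring to $n$. Repeat until at most $N$ atoms remain. The support sizes decrease at least geometrically, so the costs sum to $\lesssim N^{-\gamma'}$. □

### 5.2 Proof of Theorem 3.1, parts (i) and (ii)

We begin with (ii). Given $Z$ and $m$, apply Proposition 4.1 with $M=m^2$, evaluating all functions at a nearest point of $\Xi_M$. This changes each $f\in\mathcal F$ by $O(m^{-2})$.

For each system with $|E|\le m$, put all of $E$ into $V$. For a system with $|E|>m$, consider the map $\beta\mapsto\sum_e\beta_ee$ from $\mathbb C^E$ to $L^2$ of the uniform distribution on $Z$. Its squared Hilbert–Schmidt norm is at most $|E|$, so its $(m+1)$st singular value is at most $(|E|/m)^{1/2}$. Put its first $m$ left singular vectors into $V$. The part of $f$ belonging to $E$ is then within
$$K|E|^{1/2-\gamma}(|E|/m)^{1/2}\le Km^{1/2-\gamma}$$
of $V$, where we used $\gamma\ge1$. Taking real and imaginary parts gives a real space of dimension $\lesssim m$. Hence $\mathcal F$ has property $\mathrm W(2\gamma-1)$, and Lemma 5.2 proves (ii).

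For (i) we may now assume that $\gamma<1$ and that $N$ is large. Apply Proposition 4.1 with $M=N^2$, and extend the systems by zero outside $\Xi_M$. Call $E$ *small* if $|E|\le N/(256|\mathcal E|)$. Let $V$ be spanned by the real and imaginary parts of the small systems, so that $\dim V\le N/128$.

For $f$ in an $N^{-2}$-net of $\mathcal F$, let $R_f$ be $f$ minus the real part of its terms from small systems. Then
$$\|R_f\|_\infty\lesssim N^{1-\gamma},\qquad\|R_f\|_{L^2(\mu)}\lesssim N^{1/2-\gamma}. \tag{10}$$
The first bound holds because $\|\beta^E\|_1\le K|E|^{1-\gamma}$. The second follows from property (a) for the remaining systems, the density bound, and $\mu(\Xi\setminus\Xi_M)=O(N^{-2})$.

Apply Bernstein's inequality to $R_f^2$ and take a union bound over the net. With probability at least $1-1/N$, all these residuals satisfy
$$\int R_f^2\,d\mu_n\le2\int R_f^2\,d\mu+K\|R_f\|_\infty^2\frac{\log N}{n}\lesssim N^{1-2\gamma}.$$

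On this event, start from $\mu_n$ and apply Lemma 5.1 until at most $N$ atoms remain. Use the same $V$ at every step, and let $\mathcal R$ consist of all $R_f$ and $R_f^2$. Consider a step from $\nu$, with $n'$ atoms, to $\nu'$, and put $\lambda=4\sqrt{2\log(2|\mathcal R|)/n'}$. Since $p_i^2\le2p_i/n'$ on $I$, we have
$$\Big|\int R_f\,d(\nu'-\nu)\Big|\le\lambda\|R_f\|_{L^2(\nu)},\qquad\|R_f\|_{L^2(\nu')}\le\|R_f\|_{L^2(\nu)}+\lambda\|R_f\|_\infty .$$
The second inequality comes from the constraint for $R_f^2$.

The values of $\lambda$ over all steps sum to $\lesssim N^{-1/2}$. By (10), the $L^2$ norms therefore stay $\lesssim N^{1/2-\gamma}$, and the total error is $\lesssim N^{-\gamma}$. This proves the claim for $\mu_n$. The claim for $\mu$ follows because $D(\mu,\mu_n)\to0$ in probability as $n\to\infty$. □

### 5.3 Proof of Theorem 3.2

The first lemma is a version of the partition argument of Matoušek (1996), using polynomial partitions.

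**Lemma 5.3** *The maxima of a bounded number of affine functions of $q$ fixed coordinates, with bounded coefficients, have property $\mathrm W(3/q)$.*

**Proof.** Let $\Delta=\lceil m^{1/q}\rceil$. Project the points of $Z$ to $\mathbb R^q$ and perturb them into general position, by so little that the effect on the error is negligible. Take the polynomial of Theorem 2.2(i), and multiply it by all factors $x_j-i/\Delta$ with integer $|i|\le2\Delta$.

The product has degree $O(\Delta)$. It has $O(\Delta^q)$ cells, and by general position it vanishes at $O(\Delta^q)$ of the points. Each cell that contains a point has diameter $O(1/\Delta)$. Let $V$ consist of the functions that are affine on each cell and arbitrary at the remaining points. Then $\dim V=O(m)$.

A function in the family is affine on every cell that misses its boundedly many kink hyperplanes. By Theorem 2.2(ii), applied within a hyperplane, each hyperplane meets $O(\Delta^{q-1})$ cells. These cells contain $O(|Z|/\Delta)$ points, and on each of them a constant approximates the function within $O(1/\Delta)$. The squared errors thus sum to $O(|Z|\Delta^{-3})$. □

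Taking $q=d$ and applying Lemma 5.2 proves part (i). For part (ii) we add the dyadic decomposition familiar from range searching.

**Lemma 5.4** *Let $\mathcal G$ have property $\mathrm W(\theta)$ with $0<\theta\le1$, and let $\mathcal I$ be a family of subsets of $\Xi$ that is totally ordered by inclusion. Then $\{\mathbf 1_Bf:\ B\in\mathcal I,\ f\in\mathcal G\}$ has property $\mathrm W(\theta)$.*

**Proof.** We may assume that $|Z|>m$. Order $Z$ so that each $B\cap Z$ is an initial segment, and let $l=\lceil|Z|/m\rceil$. For each $0\le j\le\log_2m$, consider the consecutive complete intervals of length $2^jl$. There are at most $m2^{-j}$ of them.

On each such interval take the space of dimension at most $2^{j+1}$ given by $\mathrm W(\theta)$, and extend its members by zero. Its sum of squared errors is
$$\lesssim l\,2^{j(1-\theta)}\le2|Z|m^{-\theta}.$$
The sum of all these spaces has dimension $O(m\log m)$.

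An initial segment is a disjoint union of at most one interval for each $j$ and fewer than $l$ further points. The further points contribute $O(|Z|/m)$ to the squared error, which proves the claim. □

Now let $\varphi$ be rank-dependent of order $q$. If $q\le2$, then $\gamma>1$ and Theorem 3.1(ii) applies.

Suppose that $q\ge3$. Split $\Xi$ according to the sign pattern of $x$ in $\{-,0,+\}^d$, and according to the order of $0,c_1x_1,\dots,c_dx_d$, breaking ties by index. This writes each shortfall function as a bounded sum of terms. Each term is a function $[\eta-a\cdot(c\circ x)]_+$ of at most $q$ coordinates, multiplied by the indicator of a sign pattern and by boundedly many indicators of comparisons.

Within a fixed sign pattern, a comparison of $c_ix_i$ with $c_jx_j$ either is constant or selects a lower interval of the ratio $x_i/|x_j|$. A comparison with zero is constant. As $c$ varies, each comparison therefore defines a totally ordered family of sets. Lemma 5.3 and repeated use of Lemma 5.4 show that $\mathcal F$ has property $\mathrm W(3/q)$. Since $3/q=2\gamma-1$ by Proposition 3.1, Lemma 5.2 completes the proof. □

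## 6. The Lower Bound

Let $(\varphi,C)$ be unit-free. Fix a shortfall function $f$ and an essential flat $L$ that attain the minimum in (1). Write $k=k(L)$, $r=r(L)$, $S=S(L)$, and
$$\kappa=\gamma r=k+1+\frac{r-k}2 .$$
Fix a flag $\mathbf L$ ending in $L$ with nonzero iterated jump. After reflecting coordinates, we may assume that $J_{\mathbf L}\ne0$ on an open subset of $L\cap(0,\infty)^d$.

We show that, in logarithmic coordinates, $f$ has Fourier decay of exact order $|\xi|^{-\kappa}$ on an $r$-dimensional cone. A counting argument then gives the lower bound.

### 6.1 Curvature of a flat

The next lemma computes the curvature of $L$ in logarithmic coordinates. It is closely related to the nondegeneracy of critical points of products of powers of linear functions (Varchenko, 1995; Orlik and Terao, 1995). We give a direct proof.

**Lemma 6.1** *For $(w,\lambda)$ in a dense open subset of $L\times\vec L^\perp$, the quadratic form $y\mapsto\sum_j\lambda_jy_j^2/w_j$ on $\vec L$ has kernel $S\circ w$, and hence rank $r-k$.*

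**Proof.** The kernel is $\mathcal N(w,\lambda)\circ w$, where
$$\mathcal N(w,\lambda)=\{t:\ t\circ w\in\vec L,\ \ t\circ\lambda\in\vec L^\perp\}\supset S .$$
Consider the dense open set on which $w$ has no zero coordinate and the rank is maximal. There $\mathcal N(w,\lambda)$ varies smoothly. We show that it is a subalgebra.

Let $t,t'\in\mathcal N(w,\lambda)$. Move $\lambda$ in a direction $\dot\lambda\in\vec L^\perp$, and move $t$ smoothly within $\mathcal N$. Differentiation gives
$$\dot t\circ w\in\vec L,\qquad\dot t\circ\lambda+t\circ\dot\lambda\in\vec L^\perp .$$
Take the inner product of the second vector with $t'\circ w\in\vec L$. The first term is $(\dot t\circ w)\cdot(t'\circ\lambda)=0$, so $\dot\lambda\cdot(t\circ t'\circ w)=0$. As $\dot\lambda$ was arbitrary, $t\circ t'\circ w\in\vec L$.

Moving $w$ in a direction $\dot w\in\vec L$ instead gives $\dot t\circ\lambda\in\vec L^\perp$ and $\dot t\circ w+t\circ\dot w\in\vec L$. The inner product of the latter vector with $t'\circ\lambda$ shows in the same way that $t\circ t'\circ\lambda\in\vec L^\perp$.

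There are finitely many subalgebras, so $\mathcal N(w,\lambda)$ is locally constant. Each of its elements $t$ therefore satisfies $t\circ w\in\vec L$ on an open subset of $L$, and hence on all of $L$. Thus $\mathcal N(w,\lambda)=S$. □

### 6.2 Fourier decay

For a smooth, compactly supported function $\chi$, let
$$I(\chi,\xi)=\int\chi(v)f(e^v)e^{-\mathrm i\xi\cdot v}\,dv .$$

**Lemma 6.2** *There are a point $v^0$ with a neighborhood $\mathcal U$, a nonzero $\theta^0\in S^\perp$ with a neighborhood $\Theta$ in $S^\perp$, and an integer $p$, such that the following hold for $\chi$ supported in $\mathcal U$.*

*(i) $|I(\chi,R\theta)|\le K\|\chi\|_{C^p}R^{-\kappa}$ for all $\theta\in\Theta$ and $R\ge1$.*

*(ii) If $\chi\ge0$ and $\chi(v^0)>0$, then $R^\kappa|I(\chi,R\theta)|$ is bounded away from zero for all large $R$ and all $\theta\in S^\perp$ close enough to $\theta^0$.*

**Proof.** Work near a point of $L\cap(0,\infty)^d$ that lies on no smaller flat and at which $J_{\mathbf L}\ne0$. There $J=\partial_{n_1}f$ depends only on $w-\pi_Lw\in\vec L^\perp$. Almost everywhere, it is a finite combination $\sum_\Gamma a_\Gamma\mathbf 1_\Gamma$ of indicators of $k$-dimensional simplicial cones in $\vec L^\perp$. With $y_{\Gamma1},\dots,y_{\Gamma k}$ denoting the generators of $\Gamma$, put
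$$\tilde J(\lambda)=\sum_\Gamma a_\Gamma\frac{|\det(y_{\Gamma1},\dots,y_{\Gamma k})|}{\prod_i\lambda\cdot y_{\Gamma i}} .$$

We first show that this rational function is not zero. Take a generic $\lambda'\in\vec L^\perp$ orthogonal to $n_1$, and let $s\to\infty$ in $s\tilde J(\lambda'+sn_1)$. A cone contributes to the limit only if exactly one of its generators is not orthogonal to $n_1$, that is, only if it has a facet in $n_1^\perp$. Its contribution is the analogous term for that facet, signed according to the side on which the cone lies. The limit is thus the analogous rational function for the jump $[J]_{L_1}$. After $k$ such limits we reach the nonzero number $J_{\mathbf L}$, so $\tilde J\not\equiv0$.

Choose $w^0$ in this part of $L$ and $\lambda^0\in\vec L^\perp$ so that Lemma 6.1 applies, and so that $\lambda^0\cdot n_1$, all $\lambda^0\cdot y_{\Gamma i}$, and $\tilde J(\lambda^0)$ are nonzero. Set $v^0=\log w^0$ and $\theta^0=\lambda^0\circ w^0$, which belongs to $S^\perp$. In the variable $w=e^v$,
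$$I(\chi,R\theta)=\int a(w)f(w)e^{-\mathrm iR\Phi(w)}\,dw,\qquad a(w)=\frac{\chi(\log w)}{\prod_jw_j},\qquad\Phi(w)=\theta\cdot\log w .$$
If $\mathcal U$ and $\Theta$ are small, then $\nabla\Phi$ stays close to $\lambda^0$ on the support.

Integrate by parts repeatedly in the direction $n_1$. Up to an arbitrarily high power of $1/R$, this replaces $f$ by $J$ and $a$ by a series in $1/R$ with leading term $a/(\mathrm iR\,\partial_{n_1}\Phi)$. Next, on each cone, integrate by parts repeatedly along its $k$ generators. Each generator $y$ produces a boundary term with leading factor $1/(\mathrm iR\,\partial_y\Phi)$. We obtain
$$I(\chi,R\theta)=\sum_{j=0}^{d}R^{-k-1-j}\int_Lb_j\,e^{-\mathrm iR\Phi}+O\big(\|\chi\|_{C^p}R^{-k-2-d}\big),\qquad b_0=\frac{a\,\tilde J(\nabla\Phi)}{\mathrm i^{k+1}\,\partial_{n_1}\Phi}. \tag{11}$$
The $b_j$ are smooth in $(w,\theta)$, and their derivatives are controlled by those of $\chi$.

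Let $Y$ be a complement of $S\circ w^0$ in $\vec L$, so that $\dim Y=r-k$. Near $w^0$, parametrize $L$ by $w=e^t\circ(w^0+y)$ with $t\in S$ and $y\in Y$. Since $\theta\perp S$, the phase $\Phi$ does not depend on $t$. For $\theta=\theta^0$ it has a critical point at $y=0$, with Hessian form $-\sum_j\lambda^0_jy_j^2/w^0_j$. This form is nondegenerate on $Y$ by Lemma 6.1.

By the stationary phase formula with parameters (Hörmander, 1990, Theorems 7.7.5 and 7.7.6), each integral in (11) is $O(\|\chi\|_{C^p}R^{-(r-k)/2})$ for a suitable $p$. This proves (i).

The same formula shows that the integral with $j=0$ has modulus $R^{-(r-k)/2}(B(\theta)+O(1/R))$. Here $B$ is continuous, and $B(\theta^0)$ is a positive multiple of the modulus of the integral of $b_0$ over $t$ at $y=0$, weighted by a positive Jacobian. On a small $\mathcal U$, the function $b_0$ is $a\ge0$ times a factor close to a nonzero constant. Hence $B(\theta^0)>0$, which proves (ii). If $Y$ or $S$ is trivial, the corresponding integration is simply absent. □

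### 6.3 Proof of Theorem 3.1, part (iii)

We construct many well-separated distributions and compare their number with the number of essentially different $N$-point distributions. Such entropy comparisons are standard in nonlinear approximation (see, e.g., Makovoz, 1996).

Choose smooth, compactly supported probability densities $\phi_1,\phi_2$ on $\mathbb R^d$ such that $\phi_2$ is supported in $(-\infty,0)^d$, the sum of the two supports lies in $\mathcal U$, and $(\phi_1*\phi_2)(v^0)>0$. Define
$$\mathcal Th(u)=\int f(e^{u+v})h(v)\phi_2(v)\,dv,\qquad u\in\operatorname{supp}\phi_1 .$$
Because the family is unit-free, $x\mapsto f(e^u\circ x)$ is a bounded multiple of a shortfall function. Therefore, if $\mu-\mu'$ is the image of $h\phi_2\,dv$ under $v\mapsto e^v$, then
$$\|\mathcal Th\|_\infty\le K\,D(\mu,\mu'). \tag{12}$$

**Many distinguishable perturbations.** Let $\chi_\zeta=(\phi_1e^{-\mathrm i\zeta\cdot})*\phi_2$. Its $C^p$ norm decays faster than any power of $|\zeta|$, and
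$$\int\phi_1(u)e^{-\mathrm i\xi'\cdot u}\,\mathcal T(e^{-\mathrm i\xi\cdot})(u)\,du=I(\chi_{\xi'-\xi},\xi).$$

Shrink $\Theta$ to a closed ball around $\theta^0$ that avoids the origin and on which Lemma 6.2(ii) holds for $\chi_0$. For a large constant $A$ and large $R$, choose an $A$-separated set $Z_R\subset R\Theta$ whose cardinality $M$ is of order $R^r$. For $\xi\in Z_R$ put
$$h_\xi(v)=\cos(\xi\cdot v)-\int\cos(\xi\cdot v')\phi_2(v')\,dv' .$$
The subtracted constant decays faster than any power of $R$, and $|\xi+\xi'|\ge R/K$ for $\xi,\xi'\in Z_R$. Hence the matrix
$$B_{\xi'\xi}=\int\phi_1(u)e^{-\mathrm i\xi'\cdot u}\,\mathcal Th_\xi(u)\,du$$
agrees with $\frac12I(\chi_{\xi'-\xi},\xi)$ up to arbitrarily high powers of $1/R$.

By Lemma 6.2, the diagonal entries have modulus at least $R^{-\kappa}/K$. In each row and column, the moduli of the other entries sum to at most $KA^{-1}R^{-\kappa}$ for large $R$. We fix $A$ so large that, by Schur's test, the least singular value of the matrix is at least $R^{-\kappa}/K$.

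The Gram matrix of the functions $e^{\mathrm i\xi'\cdot u}$ in $L^2(\phi_1\,du)$ has bounded absolute row sums, so these functions satisfy Bessel's inequality up to a constant. Consequently, for real coefficients $s_\xi$,
$$\Big\|\mathcal T\sum_{\xi\in Z_R}s_\xi h_\xi\Big\|_\infty\ge K^{-1}R^{-\kappa}\|s\|_2 . \tag{13}$$

**A random density.** Let $R=2^j$ and $M_j=|Z_R|$. Apply Hoeffding's inequality on a grid of size polynomial in $R$. It shows that, for a suitable constant $K_0$, at least half of the sign vectors $s\in\{\pm1\}^{Z_R}$ satisfy
$$|h_{j,s}|\le1\ \text{ on }\operatorname{supp}\phi_2,\qquad\text{where }h_{j,s}=\frac1{K_0\sqrt{jM_j}}\sum_\xi s_\xi h_\xi .$$
For each $j\ge j_0$, with $j_0$ large, choose $s_j$ independently and uniformly among these vectors. Let $\mu$ be the image under $v\mapsto e^v$ of the probability density
$$\phi_2\Big(1+\sum_{j\ge j_0}j^{-2}h_{j,s_j}\Big).$$
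Then $\mu$ has a continuous density supported in $(0,1)^d$.

**Counting.** Fix $j$ and condition on all the other sign vectors. By (12) and (13), two values of $s_j$ that differ in at least $M_j/4$ places give distributions at distance at least $5\delta_j$, where
$$\delta_j=K^{-1}j^{-5/2}2^{-j\kappa}.$$
The values of $s_j$ for which $\mu$ is within $2\delta_j$ of a given distribution therefore lie in a Hamming ball of radius $M_j/4$. Their total probability is at most $2e^{-M_j/8}$.

For $N\le M_j$, rounding locations and probabilities shows that the $N$-point distributions on $\Xi$ have a $\delta_j$-net, with respect to $D$, of size at most
$$(KN/\delta_j)^{(d+1)N}\le e^{K_1jN},$$
with a constant $K_1\ge1$. Take $N_j=\lfloor M_j/(16K_1j)\rfloor$. A union bound gives
$$\mathbb P\big(e_{N_j}(\mu)<\delta_j\big)\le2e^{-M_j/16}.$$

For large $j_0$ these probabilities sum to less than one. Hence some $\mu$ satisfies $e_{N_j}(\mu)\ge\delta_j$ for all $j\ge j_0$. Finally, $N_j$ is of order $2^{jr}/j$, the error $e_N(\mu)$ is nonincreasing in $N$, and $\kappa=\gamma r$. It follows that
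$$e_N(\mu)\ge K^{-1}(N\log N)^{-\gamma}(\log N)^{-5/2}\quad\text{for all }N\ge2 .$$
Since $\gamma\le2$, this proves the claim. □

## 7. Conclusions

For unit-free min-biaffine families and distributions with bounded densities, the worst-case number of scenarios needed for accuracy $\varepsilon$ is $\varepsilon^{-1/\gamma}$ up to logarithmic factors. The exponent depends only on the codimensions and the scaling symmetries of the essential flats. When $\gamma\ge1$, and for all rank-dependent scalarizations, the same answer holds over arbitrary distributions.

Three questions remain open. The first is whether singular distributions can have a worse exponent in the remaining cases with $\gamma<1$. The second concerns families that are not unit-free, such as two-slope achievement functions with an unweighted augmentation term; our upper bounds apply to them but need not be sharp. The third concerns a single fixed CVaR level. Our lower bound requires all levels to be preserved at once, and one level may need fewer scenarios.
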